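# How Many Max-margin Directions Does a ReLU Model Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a ReLU neuron is trained with the exponential loss on linearly separable data, gradient descent (GD) can be attracted by spurious local max-margin directions. We count these directions. For $n$ samples in fixed dimension $d$, the worst case is of order $n^{d-1}$. For every centrally symmetric input density, however, the expected number of directions at which GD can settle without oscillating is exactly $1-2^{-n}$. The expected number at which $k$ samples oscillate forever is at most $\binom dk$. The expected total is therefore below $2^d$ for every sample size. As a consequence, all local max-margin directions, including those that misclassify training data, attain the optimal test error $O((d+\ln(1/\delta))/n)$ simultaneously. For Gaussian inputs, we show that with high probability there is no non-oscillating direction at all, and that for $n=O(d)$ there are exponentially many oscillating ones.

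## 1 Introduction

On linearly separable data, GD applied to a linear classifier with the exponential loss has one possible limit direction, the max-margin direction (Soudry et al., 2018). Xu et al. (2018) showed that one ReLU activation changes this picture. The role of the max-margin classifier passes to $\widehat w^+$, the max-margin direction of the positive samples alone, which need not separate the data. Moreover, a subset $J$ of the positive samples has its own max-margin direction $\widehat w_J^+$, and this direction can trap GD if it activates no sample outside $J$. They also gave an example in which GD oscillates across an activation boundary.

These results describe what can happen on some dataset. We ask what happens on a typical one.

- How many local max-margin directions are there? Each activation pattern could hold one, and the number of patterns grows like $n^{d-1}$. Does more data create more traps, and how badly can a trap generalize?
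- Which behavior is typical: the global direction $\widehat w^+$, a local direction $\widehat w_J^+$, or oscillation?

### 1.1 Main Contributions

We first add to the directions of Xu et al. those that lie on the activation boundaries of negative samples. The enlarged set is in bijection with the nonzero local minima of the risk under small weight decay, and each of its elements attracts GD (Theorem 3.1).

Our main results count this set on symmetric data. The expected counting measure of the directions of Xu et al. *equals the distribution of* $\widehat w^+$, so their expected number is $1-2^{-n}$ (Theorem 3.2). The expected number of directions on exactly $k$ boundaries is at most $\binom dk$ (Theorem 3.3). In our symmetric model this cannot be improved below $\binom{d-1}k$.

We deduce that all these directions generalize at the rate of the support vector machine (SVM), with no logarithmic loss (Theorem 3.4).

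For Gaussian inputs, we show that a non-oscillating direction exists only with probability exponentially small in $\min(n,d)$. The expected number of oscillating ones is exponentially large in $\min(n,d)$, and for $n=O(d)$ so is their typical number (Theorem 3.5).

### 1.2 Related Work

**Implicit bias of gradient descent:** The closest work is Xu et al. (2018), which introduces local max-margin directions but does not count them. The theory for homogeneous networks (Lyu and Li, 2020; Schechtman and Schreuder, 2025) needs a positive margin on every sample, which a ReLU neuron cannot have on a negative sample. Nguyen et al. (2026) analyze a limit on an activation boundary for a three-point dataset. Our Theorem 3.1 is a supporting result. Its proof adapts arguments of Rosset et al. (2004), Soudry et al. (2018) and Novikoff (1962).

**Number of local minima:** A single neuron can have exponentially many local minima on designed data (Auer et al., 1996; Safran and Shamir, 2016). For regression, Lee et al. (2022) bound the number of activation regions containing a local minimum by a quantity of order $n^{d-1}$. For overparameterized networks, Soudry and Hoffer (2017) and Karhadkar et al. (2023) show that regions with bad differentiable minima are rare. Maillard et al. (2020) compute exponential growth rates for smooth models with Gaussian inputs. We know of no earlier exact count for a ReLU classifier, and of no bound that is uniform in $n$.

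**Sign symmetry and random sampling:** Averaging over sign changes goes back to Wendel (1962) and is standard in the probabilistic analysis of linear programming (Adler and Megiddo, 1985). Weighting a basis by the probability that it solves a random subproblem is the method of Clarkson and Shor (1989); see also Clarkson (1993) and Gärtner and Welzl (2001). Our observation is that the local optimality conditions of the nonconvex ReLU problem produce the same weights.

**Generalization:** Bousquet et al. (2020) proved that the SVM attains the optimal rate $O((d+\ln(1/\delta))/n)$, whereas uniform convergence gives an extra factor $\ln(n/d)$. Their result concerns one consistent classifier under any distribution. Ours needs at least approximate symmetry, but covers every local solution of a nonconvex problem.

## 2 ReLU Classification Model

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, be the samples. Write $I^\pm=\{i:y_i=\pm1\}$, $z_i=y_ix_i$ and $m=\min(n,d)$. The data are linearly separable: some unit vector $u$ satisfies $z_i^\top u\ge\gamma>0$ for all $i$. Let $B=\max_i\|z_i\|$. With $\sigma(s)=\max(0,s)$, the training problem is

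$$\min_{w\in\mathbb R^d}\ \mathcal L(w)=\frac1n\sum_{i=1}^n\exp\big(-y_i\sigma(x_i^\top w)\big).\tag{P}$$

A sample is *active* at $w$ if $x_i^\top w>0$. The predicted label is $+1$ exactly for active samples. GD is the iteration $w_{t+1}=w_t-\eta\nabla\mathcal L(w_t)$, with $\sigma'(0)=0$.

For disjoint $P,Q\subseteq[n]$, define

$$w(P,Q)=\arg\min\big\{\|w\|:\ z_i^\top w\ge1\ (i\in P),\ \ z_j^\top w\ge0\ (j\in Q)\big\}.$$

Thus $\widehat w_J^+$ is the direction of $w(J,\emptyset)$, and $\widehat w^+$ is the direction of $w^+=w(I^+,\emptyset)$.

**Definition.** A *local max-margin vector* is a vector $v=w(J,I^-)$, with $\emptyset\ne J\subseteq I^+$, at which no sample of $I^+\setminus J$ is active. It is *spurious* if $J\neq I^+$. A negative sample with $x_j^\top v=0$ is *pinned*. We write $\mathcal M$ for the set of local max-margin vectors, and $\mathcal M_k$ for those with exactly $k$ pinned samples.

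Since $J$ is the active set of $v$, distinct elements of $\mathcal M$ have distinct directions.

We assume throughout that the $z_i$ are in *general position*. This means that for every $S\subseteq[n]$ with $|S|\le d$:

- the vectors $z_i$, $i\in S$, are linearly independent;
- for every nonzero $b\in\{0,1\}^S$, the minimum-norm solution $v$ of $z_i^\top v=b_i$ ($i\in S$) has $z_l^\top v\notin\{0,1\}$ for all $l\notin S$.

Independent $z_i$ with densities satisfy this almost surely. In general position, $\mathcal M_0$ consists precisely of the global and local max-margin directions in cases 1 and 3 of Xu et al. (2018, Theorem 3.2); see Lemma A.1.

The data are *symmetric* if the labels are independent uniform signs, independent of $(z_1,\dots,z_n)$. The $z_i$ may be fixed or random. The main example is an i.i.d. sample in which $x$ has an even density and $y=\operatorname{sgn}(u^\top x)$. Note that there is no label noise: changing $y_i$ with $z_i$ fixed also reflects $x_i$.

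## 3 Local Max-margin Directions of the ReLU Model

### 3.1 Landscape and Convergence of GD

The first theorem explains why $\mathcal M$ is the set to count. It does not use symmetry.

**Theorem 3.1 (Landscape and attraction).**

1. For all small enough $\lambda>0$, the nonzero local minimizers of $\mathcal L(w)+\lambda\|w\|^2$ are in bijection with $\mathcal M$. The minimizer attached to $v$ is $(v+o(1))\ln(1/\lambda)$.
2. Let $v\in\mathcal M$ and $0<\eta\le\gamma/(15nB^3)$. From a nonempty open set of initializations, GD satisfies $w_t/\ln t\to v$, and each pinned sample is misclassified at $\Theta(\ln t)$ of the first $t$ iterations.
3. Let $\eta>0$ be arbitrary. If the active set of GD is eventually a fixed nonempty subset of $I^+$, then $w_t/\ln t$ converges to an element of $\mathcal M_0$.

Thus GD can converge in direction to an element of $\mathcal M_k$ while $k$ samples oscillate forever.

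### 3.2 Expected Number of Directions

**Theorem 3.2 (Exact count).** For symmetric data and every measurable $f\ge0$,

$$\mathbb E\sum_{v\in\mathcal M_0}f(v)=\mathbb E\big[f(w^+)\,\mathbf 1\{I^+\ne\emptyset\}\big].$$

In particular, $\mathbb E|\mathcal M_0|=1-2^{-n}$. Moreover, $\mathbb E|\mathcal M_1|$ equals the expected number of training errors of $w^+$.

The vector $w^+$ often fails to separate the data, and then it is not in $\mathcal M_0$. The spurious directions compensate for this exactly. Their expected number in $\mathcal M_0$ equals the probability that $w^+$ makes a training error.

**Theorem 3.3 (Binomial bound).** For symmetric data, $\mathbb E|\mathcal M_k|\le\binom mk$ for $0\le k<m$, and $\mathcal M_k=\emptyset$ for $k\ge m$. Hence

$$\mathbb E|\mathcal M|\le2^{\min(n,d)}-1.$$

The next result shows that the total is sharp up to a factor of two, and that the symmetry assumption cannot simply be dropped.

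**Proposition 1 (Sharpness).** Let $d,L\ge2$ and $n=dL$. There are separable $z_1,\dots,z_n$ in general position such that:

1. with uniform labels, $\mathbb E|\mathcal M_k|\ge(1-2^{-L})^d\binom{d-1}k$ for every $k$;
2. for one choice of labels, $|\mathcal M_0|\ge(n/d)^{d-1}$.

For fixed $d$, item 2 matches the order of the number of activation patterns.

### 3.3 Generalization of Local Max-margin Directions

**Theorem 3.4 (Optimal test error).** Let the samples be i.i.d., let $x$ have an even density, and let $y=\operatorname{sgn}(u^\top x)$. With probability at least $1-\delta$, every $v\in\mathcal M$ satisfies

$$\Pr_{(x,y)}\big(\operatorname{sgn}(v^\top x)\ne y\big)\le\frac{9d+4\ln(1/\delta)}n.$$

So a trap costs at most a constant factor relative to the SVM guarantee. The order $d/n$ cannot be improved for any learner, even with Gaussian inputs (Long, 1995).

### 3.4 Gaussian Inputs

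An expected value near one might suggest that $\mathcal M_0$ is usually nonempty. For Gaussian inputs the opposite holds.

**Theorem 3.5 (Typical landscape).** Let $d\ge2$, let the $x_i$ be i.i.d. $\mathcal N(0,I_d)$, and let $y_i=\operatorname{sgn}(u^\top x_i)$.

1. There are absolute constants $c,C>0$ such that
$$2^{-m}\le\Pr(w^+\in\mathcal M_0)\le\Pr(\mathcal M_0\ne\emptyset)\le Ce^{-cm}.$$
2. $\mathbb E|\mathcal M|\ge\frac18\exp\lfloor m/(32\pi e)\rfloor$.
3. For every $K\ge1$ there are $c_K,C_K>0$ such that the following holds for $n\le Kd$. With probability at least $1-C_Ke^{-c_Kn}$, the set $\mathcal M$ has at least $e^{c_Kn}$ elements that each misclassify at least $c_Kn$ training samples.

By item 1, outside an event of probability $Ce^{-cm}$, neither max-margin case of Xu et al. can occur. The same goes for the standing assumption of their analysis of stochastic gradient descent. By Theorem 3.1(3), GD then has a nonzero training error at infinitely many iterations, for every initialization and every constant stepsize.

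## 4 Further Extensions and Discussions

### 4.1 Approximately Symmetric Data

The exact count needs exact symmetry, but a bound independent of $n$ does not.

**Theorem 4.1.** Let $0<\kappa\le1/2$. Suppose that, given $(z_1,\dots,z_n)$, the labels are independent and each equals $-1$ with probability at least $\kappa$. Then $\mathbb E|\mathcal M|\le\kappa^{-m}$. If the samples are also i.i.d. and $z$ has a density, then with probability at least $1-\delta$ every $v\in\mathcal M$ has test error at most

$$\frac2{\kappa n}\Big(d\ln\frac4\kappa+\ln\frac1\delta\Big).$$

For a linear teacher and an input density with $p(x)\le Rp(-x)$, one can take $\kappa=1/(1+R)$.

### 4.2 Other Losses and Finite Weight Decay

The exact count also holds away from the max-margin limit.

**Theorem 4.2.** Let the data be as in Theorem 3.4, let $\lambda>0$, and let $\ell$ be convex and differentiable with $\ell'(0)<0$. The expected number of local minimizers of

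$$\frac1n\sum_i\ell\big(y_i\sigma(x_i^\top w)\big)+\lambda\|w\|^2$$

at which every $x_i^\top w$ is nonzero equals $1-2^{-n}$.

This covers the exponential, logistic and square losses.

## 5 Conclusion

On symmetric data, a ReLU neuron has on average $1-2^{-n}$ non-oscillating max-margin directions and fewer than $2^d$ in total, and all of them generalize at the optimal rate. For Gaussian inputs, oscillation is the rule. Two questions remain open here. Our high-probability lower bound on $|\mathcal M|$ needs $n=O(d)$, and for larger $n$ we have only the bound in expectation. We also do not determine which direction GD selects from a random initialization.

# Supplementary Materials

## A Basic Vectors

For $v\in\mathbb R^d$, define

$$A=\{i:z_i^\top v=1\},\quad U=\{i:0<z_i^\top v<1\},\quad T=\{i:z_i^\top v=0\},\quad D=\{i:z_i^\top v<0\}.$$

We write $A(v)$, $D(v)$ and so on when needed, and put $N(v)=|\{i:z_i^\top v\le1\}|$. Call $v$ *basic* if $A\ne\emptyset$, $|A|+|T|\le d$, and $v=\sum_{i\in A\cup T}\alpha_iz_i$ with all $\alpha_i>0$. Set $\alpha_i=0$ for the other indices.

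A basic vector is determined by $(A,T)$. The basic vectors therefore form a finite set, which depends on the $z_i$ but not on the labels.

**Lemma A.1.**

(a) If $P\neq\emptyset$, then $w(P,Q)$ is basic. A basic $v$ equals $w(P,Q)$ if and only if $A\subseteq P$, $T\subseteq Q$, $U\cap P=\emptyset$ and $D\cap(P\cup Q)=\emptyset$.

(b) A vector $v$ is in $\mathcal M$ if and only if it is basic and
$$A\cup D\subseteq I^+,\qquad T\cup U\subseteq I^-.\tag{1}$$
Its pinned samples are then those in $T$.

(c) $\mathcal M_0$ is the set of vectors $w(J,\emptyset)$, $\emptyset\ne J\subseteq I^+$, that activate no sample outside $J$.

*Proof.* (a) By the KKT conditions and Carathéodory's theorem, $v=w(P,Q)$ is a positive combination of a linearly independent set $S$ of tight constraints. Since $0<\|v\|^2=\sum_{i\in S\cap P}\alpha_i$, the set $S\cap P$ is nonempty. General position gives $A=S\cap P$ and $T=S\cap Q$. The conditions on $U$ and $D$ follow from feasibility. Conversely, the four conditions give feasibility and the KKT conditions.

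(b) Let $v=w(J,I^-)\in\mathcal M$. Part (a) gives $A\cup D\subseteq I^+$ and $T\subseteq I^-$. Each positive sample has $z_i^\top v\ge1$ or $z_i^\top v\le0$, so $U\subseteq I^-$. Conversely, under (1), part (a) gives $v=w(I^+\setminus D,I^-)$, and the samples in $D$ are inactive.

(c) If $v=w(J,I^-)\in\mathcal M_0$, then $T=\emptyset$, so $v=w(J,\emptyset)$ by (a). Conversely, if $w(J,\emptyset)$ activates nothing outside $J$, it satisfies the constraints of $I^-$ and so equals $w(J,I^-)$. It has $T=\emptyset$ by (a). ∎

For symmetric data, condition (1) prescribes $N(v)$ fair signs. Hence every basic $v$ satisfies

$$\Pr(v\in\mathcal M\mid z_1,\dots,z_n)=2^{-N(v)}.\tag{2}$$

## B Proof of Theorem 3.1

**Item 1.** Let $F=\mathcal L+\lambda\|\cdot\|^2$. For $J\subseteq I^+$, define the strongly convex function

$$F_J(w)=\frac1n\Big(\sum_{i\in J}e^{-z_i^\top w}+|I^+\setminus J|+\sum_{j\in I^-}e^{\sigma(-z_j^\top w)}\Big)+\lambda\|w\|^2,$$

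and let $w_J^\lambda$ be its minimizer. We have $F\le F_J$, with equality wherever $J$ is the set of active positive samples. So a local minimizer of $F$ whose active positive set is $J$ equals $w_J^\lambda$. Also $w_\emptyset^\lambda=0$.

Let $J\ne\emptyset$, $v=w(J,I^-)$ and $\Lambda=\ln(1/\lambda)$. Comparing $w=w_J^\lambda$ with $\Lambda v$ gives

$$\frac1n\sum_{i\in J}e^{-z_i^\top w}+\frac1n\sum_{j\in I^-}\big(e^{\sigma(-z_j^\top w)}-1\big)+\lambda\|w\|^2\le\lambda\big(1+\Lambda^2\|v\|^2\big).$$

Thus $w_J^\lambda/\Lambda$ is bounded as $\lambda\to0$. Each of its limit points satisfies the constraints defining $v$ and has norm at most $\|v\|$. Hence $w_J^\lambda/\Lambda\to v$.

No positive sample is orthogonal to $v$, by Lemma A.1(a). So for small $\lambda$, the active positive set of $w_J^\lambda$ is $J$ exactly when that of $v$ is $J$. In that case $F=F_J$ near $w_J^\lambda$, which is then a local minimizer of $F$. This gives the bijection.

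For the other two items, write GD as

$$w_{t+1}=w_t+\eta'\sum_ip_i(t)z_i,\qquad \eta'=\eta/n,\qquad p_i(t)=\mathbf 1\{x_i^\top w_t>0\}\,e^{-z_i^\top w_t}.$$

Fix a basic $v$ with $T\subseteq I^-$, and put $r_t=w_t-v\ln t$. Call step $t$ *regular* if all $p_i(t)\le e$, all samples in $A$ are active, and every active sample outside $T$ has $z_i^\top v\ge1$.

**Lemma B.1.** Let $t_0\ge\max(2,\max_i\alpha_i/\eta')$. If steps $t_0,\dots,t-1$ are regular, then $\|r_t\|^2\le C(\|r_{t_0}\|^2+\ln t)$, where $C$ depends only on the data, $v$ and $\eta$.

*Proof.* Let $l_t=\ln(1+1/t)\le1/t$, $s_i=z_i^\top r_t$ and $G_t=\eta'\sum_ip_i(t)$. At a regular step, $G_t\le e\eta$ and

$$\|r_{t+1}\|^2-\|r_t\|^2\le2\sum_i(\eta'p_i-l_t\alpha_i)s_i+2B^2G_t^2+2\|v\|^2/t^2.$$

We bound the summands in three cases.

- If $i\notin A\cup T$, then $\alpha_i=0$ and $p_i\le e^{-s_i}/t$. The summand is at most $\eta'/t$.
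- If $i\in A$, then $p_i=e^{-s_i}/t$. The summand is at most $\eta'/t$ for $s_i\ge0$, and at most $|s_i|(\alpha_i-\eta'e^{|s_i|})/t\le C/t$ for $s_i<0$.
- If $i\in T$, then $s_i=z_i^\top w_t$. For $s_i\ge0$ we have $p_i=0$, and for $s_i<0$ we have $\eta'p_i\ge\eta'\ge l_t\alpha_i$. The summand is nonpositive.

So the increment is at most $C(1/t+G_t)$. By separability,

$$\gamma\sum_{t'=t_0}^{t-1}G_{t'}\le u^\top(w_t-w_{t_0})\le\|v\|\ln t+\|r_t\|+\|r_{t_0}\|.$$

Therefore $\|r_t\|^2\le\|r_{t_0}\|^2+C(\ln t+\|r_t\|+\|r_{t_0}\|)$, which implies the claim. ∎

**Item 3.** Let $J$ be the eventual active set and take $v=w(J,\emptyset)$. All late steps are regular, so $w_t/\ln t\to v$. The limit activates no sample outside $J$. Hence $v\in\mathcal M_0$ by Lemma A.1(c).

**Item 2.** Since GD is autonomous, we may number the first iterate $t_0$. Start at any point with $\|r_{t_0}\|<1/B$. Choose $t_0$ so large that Lemma B.1 applies, that $nB/\sqrt{t_0}\le\gamma/2$, and that the bound of the lemma implies

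$$|z_i^\top r_t|\le\tfrac12|z_i^\top v|\ln t\qquad(i\notin T,\ t\ge t_0).\tag{3}$$

Let $\mathcal C=\{w:z_j^\top w\ge0\text{ for all }j\in I^-\}$ and $\delta_t=\operatorname{dist}(w_t,\mathcal C)$. Since $v\in\mathcal C$, we have $\delta_{t_0}<1/B$. We show by induction that all steps are regular and that $\delta_t\le1/B$.

Suppose that the steps before $t$ are regular and $\delta_t\le1/B$. By (3), the active samples outside $T$ are exactly those active at $v$, and they have $p_i\le t^{-1/2}$. The samples in $T$ have $p_j\le e^{B\delta_t}\le e$. So step $t$ is regular, and its length is at most $e\eta B\le1/(2B)$. If $\delta_t\le1/(2B)$, then $\delta_{t+1}\le1/B$.

Otherwise, let $\xi=w_t-\Pi_{\mathcal C}w_t$. Every active negative sample has $z_j^\top\xi\le z_j^\top w_t<0$ and $p_j\ge1$. One of them has $z_j^\top w_t\le-\gamma\delta_t$, because

$$w_t+\gamma^{-1}\max_{j\in I^-}(-z_j^\top w_t)\,u\in\mathcal C.$$

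Hence $\xi^\top(w_{t+1}-w_t)\le\eta'\delta_t(nB/\sqrt t-\gamma)\le-\eta'\gamma/(4B)$, and

$$\delta_{t+1}^2\le\delta_t^2-\frac{\eta\gamma}{2nB}+e^2\eta^2B^2\le\delta_t^2.$$

This completes the induction, and Lemma B.1 gives $w_t/\ln t\to v$.

An active sample outside $A\cup T$ has $z_i^\top v>1$, so its weights $p_i(t)$ are summable. Linear independence of the $z_i$, $i\in A\cup T$, then gives $\eta'\sum_{t'<t}p_j(t')/\ln t\to\alpha_j>0$ for $j\in T$. Finally, $p_j\in[1,e]$ when $j$ is misclassified, and $p_j=0$ otherwise. ∎

## C Proof of Theorem 3.2

Condition on the $z_i$, and let $v$ be basic with $T=\emptyset$. By Lemma A.1,

$$w^+=v\iff A\subseteq I^+,\quad U\subseteq I^-,\quad D\subseteq I^-,$$
$$v\in\mathcal M_0\iff A\subseteq I^+,\quad U\subseteq I^-,\quad D\subseteq I^+.$$

Changing the labels on $D(v)$ is a bijection between these two sets of labelings. Let $y'$ be obtained from $y$ by changing the labels on $D(w^+)$ to $+1$. Summing over $v$ gives, for every $F\ge0$,

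$$\mathbb E\sum_{v\in\mathcal M_0}F(v,y)=\mathbb E\big[F(w^+,y')\,\mathbf 1\{I^+\ne\emptyset\}\big].\tag{4}$$

Here $F$ may also depend on the $z_i$. This proves the first claim.

For the second, a negative sample $j$ is misclassified by $w^+$ exactly when $w(I^+,\{j\})\ne w^+$. By Lemma A.1(a), this holds exactly when $w(I^+,\{j\})$ is a basic vector with $T=\{j\}$. For such a basic vector $v$, the event $\{j\in I^-,\ w(I^+,\{j\})=v\}$ says that $A\subseteq I^+$ and $T\cup U\cup D\subseteq I^-$. It has probability $2^{-N(v)}$. Summing over all basic $v$ with $|T|=1$ and using (2) finishes the proof. ∎

## D Proof of Theorem 3.3

We use the skew form of Bollobás's two-families theorem (Frankl, 1982). Let $(T_a,A_a)$, $a=1,\dots,h$, be pairs of disjoint sets with $|T_a|\le k$ and $|A_a|\le l$. If $T_a\cap A_b\ne\emptyset$ whenever $a<b$, then $h\le\binom{k+l}k$.

Condition on the $z_i$. A basic vector has $A\ne\emptyset$ and $|A|+|T|\le m$, so $|T|<m$. Call a basic $v$ *compatible* with a set $R\subseteq[n]$ if

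$$A\cup T\subseteq R,\qquad(U\cup D)\cap R=\emptyset.$$

For a uniformly random $R$ this has probability $2^{-N(v)}$. By (2), $\mathbb E|\mathcal M_k|$ is the average over $R$ of the number of compatible basic vectors with $|T|=k$.

Fix $R$ and list these vectors as $v_1,\dots,v_h$ in order of nondecreasing norm, with index sets $(T_a,A_a)$. Suppose that $a<b$ and $T_a\cap A_b=\emptyset$. Compatibility of $v_a$ gives $z_i^\top v_a\ge0$ on $R$ and $z_i^\top v_a\ge1$ on $R\setminus T_a$. Since $T_b\subseteq R$ and $A_b\subseteq R\setminus T_a$, the vector $v_a$ satisfies the constraints defining $w(A_b,T_b)=v_b$. But $\|v_a\|\le\|v_b\|$ and the minimizer is unique. So $v_a=v_b$, a contradiction.

The two-families theorem with $l=m-k$ now gives $h\le\binom mk$. ∎

## E Proof of Proposition 1

Write $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$. Let $\Lambda=2dL^2$ and let $\varepsilon>0$ be small. For $l\in[L]$ and $j\in[d-1]$, set

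$$z_{0,l}=l\,(0,-\mathbf 1),\qquad z_{j,l}=\Lambda\,(\varepsilon l,e_j).$$

All these vectors have positive inner product with $(1,-\frac\varepsilon2\mathbf 1)$.

Choose $(l_0,\dots,l_{d-1})\in[L]^d$ and $b\in\{0,1\}^{d-1}$. The equations $z_{0,l_0}^\top v=1$ and $z_{j,l_j}^\top v=b_j$ have the unique solution $v=(\rho/\varepsilon,\omega)$, where

$$\rho=\frac{1/l_0+\sum_jb_j/\Lambda}{\sum_{j\ge1}l_j}\ge\frac1{dL^2},\qquad\omega_j=\frac{b_j}\Lambda-\rho l_j.$$

We can write $v=a(0,-\mathbf 1)+\sum_j(a+\omega_j)(\varepsilon l_j,e_j)$, with $a$ determined by $\sum_j(a+\omega_j)l_j=\rho/\varepsilon^2$. Neither $\rho$ nor $\omega$ depends on $\varepsilon$, so all coefficients are positive for small $\varepsilon$. Moreover,

$$z_{0,l}^\top v=l/l_0,\qquad z_{j,l}^\top v=b_j+\Lambda\rho\,(l-l_j),\qquad\Lambda\rho\ge2.$$

So $v$ is basic, $|T|$ is the number of zeros of $b$, and $N(v)=l_0+\dots+l_{d-1}$. These facts rest on invertible linear systems and finitely many strict inequalities. They survive a small perturbation into general position.

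Summing (2) over $(l_0,\dots,l_{d-1})$ and over all $b$ with $k$ zeros gives item 1. For item 2, give label $-1$ to the samples $z_{0,l}$ with $l\ge2$, and label $+1$ to all others. Each of the $L^{d-1}$ vectors with $l_0=1$ and $b=\mathbf 1$ then satisfies (1). ∎

## F Proof of Theorems 3.4 and 4.1

Theorem 3.4 follows from Theorem 4.1 with $\kappa=1/2$, since $4\ln8<9$.

**Step 1: the count.** Condition on the $z_i$, and let $\theta_i=\Pr(y_i=1)\le1-\kappa$. Keep each sample independently with probability $\kappa$. Let $P$ and $Q$ be the kept positive and negative samples. By Lemma A.1, every basic $v$ satisfies

$$\Pr\big(w(P,Q)=v\big)=\prod_A\kappa\theta_i\prod_T\kappa(1-\theta_i)\prod_U(1-\kappa\theta_i)\prod_D(1-\kappa)\ \ge\ \kappa^m\Pr(v\in\mathcal M).$$

The left side sums over $v$ to at most one. Hence $\mathbb E|\mathcal M|\le\kappa^{-m}$.

**Step 2: the test error.** Assume $n\ge4d$, since otherwise the bound exceeds one. For a fresh sample, define

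$$\nu(v)=\Pr(y=1,\ 0<z^\top v<1)+\Pr(y=-1,\ z^\top v<0).$$

The test error of a nonzero $v$ is at most $\nu(v)/\kappa$. Let $E_n$ be the expected number of $v\in\mathcal M$ with $\nu(v)>\varepsilon$.

A set of $s\le d$ samples determines at most one *candidate*. This is the minimum-norm solution of $z_i^\top v=\mathbf 1\{y_i=1\}$ on that set, provided its coefficients are positive. By Lemma A.1(b), each element of $\mathcal M$ is the candidate of exactly one set. Given the $s$ samples, their candidate $v$ lies in $\mathcal M$ with probability $(1-\nu(v))^{n-s}$. Therefore

$$E_n=\sum_{s=1}^d\binom ns\int_{\nu>\varepsilon}(1-\nu)^{n-s}\,d\mu_s(\nu),$$

where the measures $\mu_s$ do not depend on $n$.

For $n'=\lfloor n/2\rfloor$ and $s\le d$, we have $\binom ns\le4^d\binom{n'}s$. With Step 1, this gives

$$E_n\le4^de^{-\varepsilon n/2}E_{n'}\le(4/\kappa)^de^{-\varepsilon n/2}.$$

Choose $\varepsilon$ so that the right side equals $\delta$, and apply Markov's inequality. ∎

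## G Proof of Theorem 3.5

### G.1 Main Proof of Theorem 3.5

Write $z_i=h_iu+g_i$. Here $h_i$ is the absolute value of a standard Gaussian, $g_i$ is standard Gaussian in $u^\perp$, and all the $h_i,g_i,y_i$ are independent. Let $Z$ have rows $z_i^\top$, and put $\tau=m/(16n)$. For $v\ne0$ and a fresh input $x$,

$$\Pr(u^\top x>0,\ v^\top x\le0)=\angle(u,v)/(2\pi).\tag{5}$$

We use three lemmas, proved in Section G.2.

**Lemma G.1.** Let $v$ be $w^+$, or $w(I^+\setminus S,I^-\setminus S)$ for a fixed $S\subseteq[n]$. Then $\Pr(v\ne0,\ \angle(u,v)\le\tau)\le e^{1-d}$.

**Lemma G.2.** Let $n\le Kd$. There are $\theta,C_0,c,C>0$, depending only on $K$, such that with probability at least $1-Ce^{-cd}$,

$$\|Z\|\le C_0\sqrt d\qquad\text{and}\qquad\|Z^\top a\|\ge\theta\sqrt d\,\|a\|\quad\text{for all }a\in\mathbb R^n_{\ge0}.$$

The third lemma concerns the following *hold-out procedure*. Given $S\subseteq[n]$, set $W_0=[n]\setminus S$ and iterate

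$$v_j=w(I^+\cap W_j,\ I^-\cap W_j),\qquad W_{j+1}=W_j\cup\{i\in S:x_i^\top v_j>0\}$$

until no sample is added. Let $D_S\subseteq S$ be the set of positive samples that are never added. Every sample that is never added is inactive at the last iterate. So the last iterate, if nonzero, is an element of $\mathcal M$ that misclassifies exactly $D_S$. Let $q_S$ be the Gaussian measure of

$$\Omega_S=\{x:\ u^\top x>0,\ \ v_j^\top x\le0\text{ for all }j\}.$$

**Lemma G.3.** Fix $S$ and $p>0$, and let $k=\lfloor p|S|/4\rfloor$. Then $\Pr(q_S\ge p,\ |D_S|\le k)\le(k+1)2^{-k}$.

**Proof of item 1.** The basic vector $w([n],\emptyset)$ has $|A|\le m$ and $U=T=D=\emptyset$. If $A\subseteq I^+$, it equals $w^+$ and lies in $\mathcal M_0$. This gives the lower bound.

For the upper bound, let $H=\{i:h_i\le\tau\}$, and let $X(y)$ count the positive labels in $H$. By (4),

$$\Pr(\mathcal M_0\ne\emptyset)\le\Pr\big(X(y)>0.52|H|\big)+\Pr\big(I^+\ne\emptyset,\ X(y')\le0.52|H|\big).\tag{6}$$

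We have $\mathbb E|H|\ge n\tau/2=m/32$. By Chernoff bounds and Lemma G.1, the following hold outside an event of probability $Ce^{-cm}$:

$$|H|\ge m/64,\qquad0.49|H|\le X(y)\le0.51|H|,\qquad\angle(u,w^+)>\tau.$$

These events are determined by $y$, the $h_i$, and the $g_i$ with $i\in I^+$. Condition on these variables and suppose that the events hold.

Write $w^+=au+\omega$ with $\omega\perp u$. Since $w^+$ is a positive combination of some $z_i$, we have $a>0$, and so $\|\omega\|\ge a\tau$. For $j\in H\cap I^-$,

$$z_j^\top w^+\le\|\omega\|+g_j^\top\omega.$$

These samples therefore belong to $D(w^+)$ independently, each with probability at least $\Pr(\mathcal N(0,1)<-1)>0.15$. Outside an event of probability $Ce^{-cm}$, at least a tenth of them do. Then $X(y')\ge(0.49+0.049)|H|>0.52|H|$. Both terms in (6) are thus at most $Ce^{-cm}$.

**Proof of item 2.** Let $j=\lfloor m/(32\pi e)\rfloor<n$. Fix $S$ with $|S|=j$, and let $v=w(I^+\setminus S,I^-\setminus S)$. By Lemma G.1, with probability at least $1/2-1/e>1/8$ we have $v\ne0$ and $\angle(u,v)>\tau$.

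Given such a $v$, all samples in $S$ are positive and inactive with probability at least $(\tau/2\pi)^j$, by (5). In that case $v\in\mathcal M$ and $D(v)=S$. Hence

$$\mathbb E|\mathcal M|\ge\frac18\binom nj\Big(\frac\tau{2\pi}\Big)^j\ge\frac18e^j.$$

**Proof of item 3.** We may assume that $n$ is large in terms of $K$. Let $p=1/(64\pi K)$, so that $\tau/(2\pi)\ge2p$. Let $C_1=2C_0^2/\theta^2$. Choose $\rho\in(0,1/2)$ so small that $\delta=(2C_1\rho)^{1/2}$ satisfies $\sqrt\delta\le p/2$. We run the hold-out procedure for all sets $S$ of size $s=\lfloor\rho n\rfloor$, and put $k=\lfloor ps/4\rfloor$.

*Step 1: for at least half of the sets, the norm changes little.* Work on the event that $I^+\ne\emptyset$ and that Lemma G.2 holds. Write $v^*=w(I^+,I^-)=Z^\top\alpha$, with $\alpha\ge0$ the KKT multipliers. Let $\alpha_S$ be $\alpha$ with the entries outside $S$ set to zero, and let $\xi=Z^\top\alpha_S$.

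Apply weak duality to the problem defining $v_0$, with multipliers $\alpha-\alpha_S$. Complementary slackness gives $\alpha_i\mathbf 1\{y_i=1\}=\alpha_iz_i^\top v^*$, so

$$\tfrac12\|v_0\|^2\ge v^{*\top}(v^*-\xi)-\tfrac12\|v^*-\xi\|^2=\tfrac12\|v^*\|^2-\tfrac12\|\xi\|^2.$$

Call $S$ *stable* if $\|\alpha_S\|^2\le2\rho\|\alpha\|^2$. By Markov's inequality, at least half of the sets are stable. For these, Lemma G.2 gives $\|\xi\|^2\le C_1\rho\|v^*\|^2$. Since $C_1\rho\le1/2$, we obtain $v_0\ne0$ and

$$\|v^*\|^2-\|v_0\|^2\le\delta^2\|v_0\|^2.\tag{7}$$

*Step 2: a region of positive inputs is never activated.* Let $S$ be stable. The feasible sets of the procedure are convex, decrease with $j$, and contain $v^*$. Hence $\|v_j\|\le\|v^*\|$, and

$$\|v_l-v_j\|^2\le\|v_l\|^2-\|v_j\|^2\qquad(j<l).$$

The Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected maximum. Compare $x^\top(v_j-v_0)$, for a fresh $x$, with Brownian motion at the times $\|v_j\|^2-\|v_0\|^2$. By (7),

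$$\mathbb E_x\max_jx^\top(v_j-v_0)\le\delta\|v_0\|.$$

The maximum is nonnegative, so it exceeds $\sqrt\delta\|v_0\|$ with probability at most $\sqrt\delta$. Also $\Pr(-\sqrt\delta\|v_0\|<x^\top v_0\le0)\le\sqrt\delta$. With (5), this gives

$$q_S\ge\angle(u,v_0)/(2\pi)-2\sqrt\delta.$$

In particular, $q_S\ge p$ whenever $S$ is stable and $\angle(u,v_0)>\tau$.

*Step 3: counting the outcomes.* Call $S$ *bad* if $v_0\neq0$ and $\angle(u,v_0)\le\tau$, or if $q_S\ge p$ and $|D_S|\le k$. By Lemmas G.1 and G.3, a fixed $S$ is bad with probability at most $e^{1-d}+(k+1)2^{-k}$. By Markov's inequality, with probability at least $1-C_Ke^{-c_Kn}$ at most a quarter of the sets are bad.

Then at least a quarter of the sets are stable and not bad. Each of them produces a vector $v\in\mathcal M$ with $|D(v)|>k$ and $D(v)\subseteq S$. A given set with more than $k$ elements is contained in at most a fraction $(s/n)^k\le\rho^k$ of the sets $S$. So at least $\rho^{-k}/4$ distinct vectors are produced. Since $k$ is proportional to $n$, the claim follows. ∎

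### G.2 Proof of Technical Lemmas

*Proof of Lemma G.1.* The vector $v$ is equivariant under orthogonal maps of the inputs, so the probability does not depend on $u$. We may therefore draw $u$ uniformly from the sphere and condition on the inputs. The number of labelings, and hence of values of $v$, is at most

$$2\sum_{j<d}\binom{n-1}j\le2\Big(\frac{e\max(n,d)}{d-1}\Big)^{d-1}\le2\Big(\frac{2en}m\Big)^{d-1}$$

(Cover, 1965). A cap of angular radius $\tau\le\pi/2$ has measure at most $\frac12\sin^{d-1}\tau$. The probability is thus at most $(2en\tau/m)^{d-1}=(e/8)^{d-1}\le e^{1-d}$. ∎

*Proof of Lemma G.2.* Changing the signs of rows does not change singular values. So the row submatrices of $Z$ obey the following bounds of Davidson and Szarek (2001). For an $s\times d$ standard Gaussian matrix, each of

$$\sigma_{\max}\le\sqrt d+\sqrt s+t,\qquad\sigma_{\min}\ge\sqrt d-\sqrt s-t$$

fails with probability at most $e^{-t^2/2}$. The first gives $C_0=2+\sqrt K$.

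There are at most $(eK/2\varepsilon)^{2\varepsilon d}$ sets $\Gamma\subseteq[n]$ with $|\Gamma|\le2\varepsilon d$. Take $t=\sqrt d/4$ and a small enough $\varepsilon=\varepsilon(K)\le1/32$. A union bound shows that, with probability at least $1-Ce^{-cd}$,

$$\|Z^\top a_\Gamma\|\ge\tfrac12\sqrt d\,\|a_\Gamma\|\quad\text{for all such }\Gamma\text{ and all }a.$$

The set $H'=\{i:h_i\le\varepsilon/K\}$ has expected size at most $0.8\varepsilon d$. So $|H'|\le\varepsilon d$ with probability at least $1-e^{-cd}$.

On these events, suppose that $a\ge0$ is a unit vector with $\|Z^\top a\|<\theta\sqrt d$. Taking the component along $u$ gives $\sum_{i\notin H'}a_i\le K\theta\sqrt d/\varepsilon$. Let $\Gamma$ consist of $H'$ and the indices of the $\lfloor\varepsilon d\rfloor$ largest remaining entries of $a$, or of all of them if fewer remain. Then

$$\|a_{\Gamma^c}\|\le(\varepsilon d)^{-1/2}\sum_{i\notin H'}a_i\le\zeta:=K\theta\varepsilon^{-3/2}.$$

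The triangle inequality gives $\theta>(1-\zeta)/2-C_0\zeta$. This is false for small $\theta$. ∎

*Proof of Lemma G.3.* Condition on the samples outside $S$. Write $\Pr_s$ and $\mathbb E_s$ for the procedure with $s$ i.i.d. held-out samples, and drop the subscript $S$.

Fix a set $E$ of $j$ held-out indices, and consider a second run in which the samples of $E$ are deleted. Then $D=E$ if and only if the second run has $D=\emptyset$ and every input in $E$ lies in the region $\Omega$ of the second run. Indeed, under either condition no sample of $E$ is ever added, so the two runs coincide by induction.

The inputs in $E$ are independent of the second run. Hence, for all $s\ge j$ and $p\ge0$,

$$\Pr_s(|D|=j,\ q\ge p)=\binom sj\,\mathbb E_{s-j}\big[q^j\,\mathbf 1\{D=\emptyset,\ q\ge p\}\big].$$

Now take $s=|S|$ and $j\le k$. Bound $q^j$ by $p^{-k}q^{j+k}$, and apply the same identity with $(s+k,j+k)$ in place of $(s,j)$. Since probabilities are at most one,

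$$\Pr_s(|D|=j,\ q\ge p)\le p^{-k}\frac{\binom sj}{\binom{s+k}{j+k}}=p^{-k}\prod_{i=1}^k\frac{j+i}{s+i}\le\Big(\frac{2k}{ps}\Big)^k\le2^{-k}.$$

Summing over $0\le j\le k$ proves the lemma. ∎

## H Proof of Theorem 4.2

For $E\subseteq[n]$, let $w_E$ minimize

$$F_E(w)=\frac1n\sum_{i\in E}\ell(z_i^\top w)+\lambda\|w\|^2.$$

It depends on the $z_i$ but not on the labels. We have $w_\emptyset=0$. For $E\ne\emptyset$ we have $w_E\ne0$, because $u^\top\nabla F_E(0)<0$.

We claim that almost surely $z_i^\top w_E\ne0$ for all $i$ and all nonempty $E$. For $i\notin E$, this follows from independence. Let $i\in E$ and suppose that $z_i^\top w_E=0$. Then $w_E$ minimizes $F_{E\setminus\{i\}}$ on $z_i^\perp$, so it is determined by the other samples and the direction of $z_i$. The equation $\nabla F_{E\setminus\{i\}}(w_E)+\ell'(0)z_i/n=0$ then allows at most one value of $\|z_i\|$. Since $z_i$ has a density, this event has probability zero.

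Near a point $w$ with active set $E$ and all $x_i^\top w\ne0$, the objective equals $F_E$ plus a constant. So $w$ is a local minimizer exactly when $w=w_E$.

Given the $z_i$ and a nonempty $E$, the active set of $w_E$ equals $E$ for exactly one labeling. It has $y_i=\operatorname{sgn}(z_i^\top w_E)$ for $i\in E$ and $y_i=-\operatorname{sgn}(z_i^\top w_E)$ for $i\notin E$. Each of the $2^n-1$ nonempty sets therefore contributes $2^{-n}$ to the expectation. ∎
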